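# Global Optimization with REINFORCE: Sampling Noise and a Vanishing Log-Barrier Perform Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theory of policy gradient methods relies on the absence of strict suboptimal local maxima, a property that fails under partial observation or with several agents. We show that REINFORCE does not need it. We consider soft-max policies, binary rewards, two episodes per update with the leave-one-out baseline, a sufficiently large constant step size, and a log-barrier whose weight decays like $n^{-p}$. For $p\le 1/2$, the regret against the *globally* optimal policy is almost surely sub-linear in every finite episodic problem, Markovian or not. The reason is that the sampling noise of the algorithm performs simulated annealing on the log-odds of success. We determine the exact exponent of the expected regret, and the critical value of $p$ above which global convergence is lost. The results extend to every fixed mini-batch size. They fail when the step size vanishes or the batch size diverges.

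## 1 Introduction

This paper asks whether REINFORCE (Williams 1992) finds a globally optimal policy when its objective has suboptimal local maxima. The algorithm needs only episodes and their rewards, so it is routinely used when the state is hidden, when several agents share a reward, or when the problem is combinatorial. Its global theory does not reach these uses. That theory covers bandits, Markov decision processes (MDPs) and similarly benign objectives. Elsewhere the guarantees stop at stationary points or Nash equilibria, which can be far from optimal. Appendix D reviews this literature.

Zhang, Kim, O'Donoghue and Boyd (2021) studied soft-max REINFORCE with a *fixed* batch size and a log-barrier of weight about $n^{-1/6}$. They proved almost sure sub-linear regret in MDPs whose initial distribution has full support. In their analysis, the noise left by a fixed batch is an error to be controlled. We show that a fixed batch and this barrier give sub-linear regret with no Markov structure and no exploration assumption, and that the noise is what makes this possible.

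The mechanism is as follows. A barrier of weight $\lambda$ holds the logit gaps near $\log(1/\lambda)$, so the policy is nearly deterministic most of the time. Sampling noise occasionally carries one decision from one action to another. For a change to a worse action, this has probability equal to a power of $\lambda$. With the leave-one-out baseline, the exponent is exactly proportional to the loss in log-odds of success. The policy therefore moves like a Metropolis chain with inverse temperature proportional to $\log(1/\lambda)$. A polynomially decaying barrier is a logarithmic cooling schedule.

The difficulty is that all logits move together, at rates that differ by powers of $\lambda$, and the process is not reversible. We must rule out faster routes between policies that change several decisions at once. We do so with an explicit Lyapunov function.

### 1.1 Contribution

Let $G$ be the log-odds of success, $G^\star$ its maximum, and $\alpha$ a sufficiently large constant step size. We prove the following for an arbitrary reward landscape.

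1. For $p\le1/2$, each deterministic policy $z$ is played $N^{1-p(G^\star-G(z))/\alpha+o(1)}$ times in expectation during $N$ updates. The average regret tends to zero almost surely at a polynomial rate.
2. The critical decay exponent is $1/(1+d^\star/\alpha)$, where $d^\star$ is the depth of the deepest suboptimal local maximum. Below it, regret is almost surely sub-linear. Above it, regret is linear with positive probability.
3. The same holds for every fixed mini-batch size. If instead the ratio of step size to batch size vanishes, every strict local maximum is a trap.

To our knowledge, this is the first global convergence theorem for REINFORCE on arbitrary landscapes that uses neither additive parameter noise nor restarts.

The results are asymptotic in $N$, and we do not compute the step-size threshold. The hidden factors cannot be polynomial in the number of parameters for any algorithm, since the setting contains bandits with exponentially many arms. On MDPs with full-support initial distributions, the polynomial bounds of Zhang et al. remain stronger.

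## 2 Problem setting and preliminaries

### 2.1 Problem setting

A finite episodic problem has $S\ge2$ *decision points* and $A\ge2$ actions. (A dummy decision point can be added if $S=1$.) A *plan* is a deterministic policy $x\in\mathcal X=\{1,\dots,A\}^S$. An episode played with plan $x$ returns a reward with mean $F(x)$, independently of all other episodes. We assume no structure on $F$, except that it is not constant. Write $F^\star=\max F$, and let $\mathcal X^\star$ be the set of optimal plans.

This includes the following models.

- **Discounted MDPs with any initial distribution.** Decision points are states. Stopping at a geometric time and reporting the last reward makes $F$ the normalized value.
- **Partially observed and non-Markov environments.** Decision points are pairs (time, observation), or pairs (memory state, observation) of a finite controller.
- **Cooperative games and decentralized control.** Each agent has its own decision points, and the reward is shared.

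### 2.2 REINFORCE algorithm

Let $\phi(x)\in\{0,1\}^{S\times A}$ be the indicator of the actions of $x$. The soft-max policy and the log-barrier are

$$
\pi_\theta(a|s)=\frac{e^{\theta_{s,a}}}{\sum_b e^{\theta_{s,b}}},\qquad
\pi_\theta(x)=\prod_s\pi_\theta(x_s|s)\propto e^{\theta^T\phi(x)},\qquad
R(\theta)=\sum_{s,a}\log\pi_\theta(a|s).
$$

Thus $\nabla R(\theta)_{s,a}=1-A\pi_\theta(a|s)$. We write $F(\pi)=\sum_x\pi(x)F(x)$ and $\pi_n=\pi_{\theta^n}$.

> **Algorithm 1: REINFORCE with the leave-one-out baseline.**
> Given $\theta^1$, repeat for $n=1,2,\dots$
> 1. Draw plans $x,y$ independently from $\pi_n$.
> 2. Play one episode with each, and observe rewards $r,r'$.
> 3. Set $\theta^{n+1}=\theta^n+\alpha\big[(r-r')(\phi(x)-\phi(y))+\lambda_n\nabla R(\theta^n)\big]$.

The stochastic term equals $(r-r')\nabla\log\pi_n(x)+(r'-r)\nabla\log\pi_n(y)$, so each episode is the baseline of the other (Kool, van Hoof and Welling 2019). Each decision point needs only its own two actions and the two rewards. Agents can therefore run the algorithm independently.

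The score is that of the whole plan, including decision points that the episode did not reach. This differs from the estimator of Zhang et al., which sums over visited states. If no decision point can be met twice in an episode, drawing the plan in advance does not change the law of the trajectory, and the extra terms have mean zero. If every decision point is met exactly once, there are no extra terms.

### 2.3 Performance criteria

We measure the regret against the globally best plan:

$$
\mathbf{regret}(N)=\sum_{n=1}^N\big(F^\star-F(\pi_n)\big).
$$

## 3 Assumptions and REINFORCE gradients

### 3.1 Assumptions

**Assumption 1 (Rewards).** Rewards lie in $\{0,1\}$, and $\kappa\le F\le1-\kappa$ for some $\kappa>0$.

Any return $\tilde r\in[0,1]$ can be put in this form by replacing it with a coin of bias $(1+2\tilde r)/4$. This gives $\kappa=1/4$, preserves the optimal plans, and rescales regret by $1/2$.

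**Assumption 2 (Barrier).** The weights $\lambda_n$ are deterministic. For some $p\in(0,1)$, the sequence $n^p\lambda_n$ lies between two positive constants.

The doubling schedule of Zhang et al. satisfies this with $p=1/6$. We do not need their post-processing step. Both assumptions are in force from now on.

### 3.2 REINFORCE gradient estimations

Define the log-odds and its gap by

$$
G(x)=\log\frac{F(x)}{1-F(x)},\qquad G^\star=\max G,\qquad \Delta=G^\star-\max_{x\notin\mathcal X^\star}G(x).
$$

**Lemma 1.** The stochastic term of Algorithm 1 has mean $2\nabla_\theta F(\pi_\theta)$. Given draws $x\neq y$, it equals $tv$, where $v=\phi(x)-\phi(y)$ and $t\in\{-1,0,1\}$. With $p_\pm=\mathbf P(t=\pm1)$,

$$
v^T(\phi(x)+\phi(y))=0,\qquad p_+/p_-=e^{G(x)-G(y)},\qquad p_\pm\ge\kappa^2 .
$$

*Proof.* The mean is $2\,\mathrm{Cov}_{\pi_\theta}(F,\phi)=2\nabla_\theta F(\pi_\theta)$. All vectors $\phi(x)$ have the same Euclidean norm. Finally, $p_+=F(x)(1-F(y))$ and $p_-=F(y)(1-F(x))$. ∎

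Two plans are *neighbors* if they differ at exactly one decision point. Let $H(x,y)$ be the maximum, over paths of neighbors from $x$ to $y$, of the minimum of $G$ on the path, endpoints included. Put

$$
\Gamma(x,y)=G(x)-H(x,y),\qquad d(x)=\min_{y\in\mathcal X^\star}\Gamma(x,y),\qquad d^\star=\max_x d(x).
$$

So $d(x)$ is how far one must descend from $x$ to reach an optimal plan, as in Hajek (1988). We always have $\Gamma(x,y)\ge(G(x)-G(y))^+$, with equality for neighbors.

## 4 Main convergence results

### 4.1 Preliminary tools

**Rescaling.** The update preserves the row sums of $\theta$, so we may take them to be zero. Put $w=\theta/\alpha$. A step adds to $w$ the *move* $tv$ and the barrier term $\lambda_n\nabla R$.

We analyze one phase $[T,2T)$ at a time. Let $\lambda$ be a fixed multiple of $T^{-p}$ such that $\lambda\le\lambda_n\le O(\lambda)$ on $[T/2,2T)$. For the analysis we freeze the barrier weight at $\lambda$ from time $2T$ on, which does not affect the phase. Set

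$$
L=\log(1/\lambda),\qquad \ell=L/\alpha,\qquad u=L^{1/4},\qquad J=\lceil\lambda^{-1}e^{-u^2}\rceil .
$$

Asymptotic notation refers to $T\to\infty$ with the problem and algorithm fixed. It is uniform in the current time and parameter. Distances are in the $\ell_1$ norm.

**Corners.** Let $D(w)$ be the gap between the two largest values of $w^T\phi(x)$. Let $q(w)$ be the largest probability with which the two draws form a given unordered pair of distinct plans. The *corner* of plan $x$ is $w_x=\ell(\phi(x)-\mathbf 1/A)$. Define

$$
\mathcal C=\{w:\ D(w)\ge\ell-u,\ \ \min_{s,a}w_{s,a}\ge-\ell/A-2u\}.
$$

By Lemma 10 in the Appendix, $\mathcal C$ splits into disjoint sets $\mathcal C_x$, each within $O(u)$ of its corner $w_x$. For large $T$, the set $\mathcal C_x$ contains every point within $O(1)$ of $w_x$.

The next lemma is the central estimate.

**Lemma 2 (Lyapunov function).** There is $\alpha_0=\alpha_0(S,A,\kappa)\ge\max\{2,\,8\log(1/\kappa)\}$ with the following property. For $\alpha\ge\alpha_0$, large $T$ and every plan $x_0$, there is a function $V>0$ such that:

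- (a) $\mathbf E[V(w^{n+1})\mid w^n=w]\le\big(1-\lambda-q(w)L^{-4}+O(\lambda)\mathbf 1_{\mathcal C}(w)\big)V(w)$.
- (b) $\log V(w)=-\ell H(x_0,y)+o(L)$ when $w$ is within $O(u)$ of $w_y$.
- (c) $-O(L)\le\log V(w)\le O(L+\|w\|)$.
- (d) $\lambda\,\pi_{\alpha w}(z)\le e^{\ell H(x_0,z)+o(L)}(\lambda+q(w))V(w)$ for every plan $z$.

We assume $\alpha\ge\alpha_0$ for the rest of this section.

**Blocks.** Start a clock at any stopping time in $[T/2,2T)$. Let $\tau_0$ be the first time on this clock at which $w\in\mathcal C$. Let $\tau_{k+1}$ be the first such time at or after $\tau_k+J$. Block $k$ is the interval $[\tau_k,\tau_{k+1})$. Its *label* $X_k$ is the plan $x$ for which $w\in\mathcal C_x$ at time $\tau_k$.

**Lemma 3 (Metropolis rates).** Conditionally on the past at time $\tau_k$, with $X_k=x$:

- (a) $\mathbf P(\tau_{k+1}-\tau_k>J+j)\le e^{O(L)-\lambda j}$ for $j\ge0$.
- (b) $\mathbf P(X_{k+1}=y)\le e^{-\ell\Gamma(x,y)+o(L)}$ for every $y$.
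- (c) $\mathbf P(X_{k+1}=y)\ge e^{-\ell\Gamma(x,y)-o(L)}$ for every neighbor $y$ of $x$.
- (d) The expected sum of $\pi_n(z)$ over the block is at most $\lambda^{-1}e^{-\ell\Gamma(x,z)+o(L)}$.

If the clock starts at $w$, then $\mathbf P(\tau_0>j)\le e^{O(L+\|w\|)-\lambda j}$. If $w$ is within $O(u)$ of $w_x$, then (b) also holds for $X_0$.

**Flow balance.** The labels need not form a Markov chain, but counting crossings of cuts is enough.

**Lemma 4.** Let $\nu$ be a bounded random index such that the event $\{k<\nu\}$ is determined at time $\tau_k$. Put

$$
N_x=\mathbf E\,\#\{k<\nu:X_k=x\},\qquad m(x)=N_xe^{-\ell G(x)}.
$$

For every nonempty $B_0\subseteq\mathcal X$ and every plan $z$,

$$
m(z)\le e^{o(L)}\Big(\max_{y\in B_0}m(y)+\mathbf P(X_0\notin B_0)\,e^{-\ell\max_{y\in B_0}H(y,z)}\Big).
$$

### 4.2 Regret analysis

**Single phase analysis.** Within a phase, plans are played according to a Gibbs law, apart from the time needed to leave local maxima.

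**Theorem 5.** Let $\alpha\ge\alpha_0$. For every initial parameter and every plan $z$,

$$
\mathbf E\sum_{T\le n<2T}\pi_n(z)\le T^{\,1-p(G^\star-G(z))/\alpha+o(1)}+T^{\,p(1+d^\star/\alpha)+o(1)} .
$$

If $p\le1/2$, the left side equals $T^{\,1-p(G^\star-G(z))/\alpha+o(1)}$.

**Overall regret bound.** Combining the phases gives the main result.

**Theorem 6 (Global convergence of REINFORCE).** Suppose that Assumptions 1 and 2 hold and that $\alpha\ge\alpha_0(S,A,\kappa)$. For every $F$ and every initial parameter, Algorithm 1 satisfies the following.

(i) If $p(1+d^\star/\alpha)<1$, then both in expectation and almost surely,

$$
\mathbf{regret}(N)\le N^{\varrho+o(1)},\qquad \varrho=\max\{1-p\Delta/\alpha,\ p(1+d^\star/\alpha)\}<1 .
$$

(ii) If $p\le1/2$, the condition in (i) holds for every $F$, and

$$
\mathbf E\,\mathbf{regret}(N)=N^{1-p\Delta/\alpha+o(1)}.
$$

(iii) If $p(1+d^\star/\alpha)>1$, then $\liminf_N\mathbf{regret}(N)/N>0$ with positive probability.

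After the rounding in §3.1, one step size depending only on $S$ and $A$, together with $p=1/6$, therefore gives vanishing average regret in every finite episodic problem of that size.

For example, take two agents with two actions each. Let $F(1,1)=3/4$, $F(2,2)=1/2$, and $F=1/4$ otherwise. The plan $(2,2)$ is a strict local maximum and a strict Nash equilibrium. Here $\Delta=d^\star=\log3$. Wherever the agents start, the fraction of time they spend at $(1,1)$ tends to one almost surely, provided $p<1/(1+(\log 3)/\alpha)$.

## 5 Extension to mini-batch updates

Now draw $M_n$ independent pairs of episodes at update $n$, and use a deterministic step size $\alpha_n$:

$$
\theta^{n+1}=\theta^n+\alpha_n\Big[\frac1{M_n}\sum_{i=1}^{M_n}(r_i-r_i')(\phi(x^i)-\phi(y^i))+\lambda_n\nabla R(\theta^n)\Big].
$$

**Corollary 7 (Fixed batch size).** Suppose that $M_n=M$, $\alpha_n=\alpha$ and $\alpha/M\ge\alpha_0(S,A,\kappa,M)$. Then Theorems 5 and 6 hold with $\alpha/M$ in place of $\alpha$.

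The usual remedies for gradient noise destroy this guarantee.

**Theorem 8 (Vanishing noise fails).** Let $\bar x\notin\mathcal X^\star$ be strictly better than all its neighbors. There is $\epsilon_0=\epsilon_0(F,p)>0$ with the following property. Suppose that $\sup_n\alpha_n<\infty$ and $\limsup_n\alpha_n/M_n<\epsilon_0$. If $\pi_1(\bar x)$ is close enough to one, then regret is linear with probability at least $1/2$.

This covers vanishing step sizes and diverging batch sizes.

## 6 Conclusion and open problems

REINFORCE with a fixed batch, a large constant step and a polynomially vanishing log-barrier is an annealing algorithm. Its inverse temperature is $(M/\alpha)\log(1/\lambda_n)$, and it optimizes globally on every finite landscape.

Several questions remain. First, we do not know the smallest valid $\alpha_0$, or what happens at the critical value of $p$. Second, the proof uses the score of the whole plan. With scores at visited decision points only, the noise depends on visitation probabilities, and we do not know which policy is selected. Third, it would be useful to find landscapes with local maxima on which the hidden factors are polynomial in $S$ and $A$.

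# Appendix

The letters $c,C$ denote positive constants that depend only on $S,A,\kappa$. In particular, they do not depend on $\alpha$. Constants inside $O(\cdot)$ may depend on all fixed quantities. We take $T$ large throughout.

## A Proofs for the Lyapunov function

### A.1 Geometry of the logits

Put $h(x)=w^T\phi(x)$, and let $h_1\ge h_2\ge h_3$ be its three largest values, counted with multiplicity. A *pair* is a set $\sigma=\{x,y\}$ of two distinct plans. Define

$$
D=h_1-h_2,\qquad g=h_2-h_3,\qquad \Psi_\sigma=h(x)+h(y),\qquad \Psi=\max_\sigma\Psi_\sigma=h_1+h_2 .
$$

Then $g$ is also the gap between the two largest values of $\Psi_\sigma$. Let $\mathcal K_\sigma$ be the polyhedral cone on which $\Psi_\sigma=\Psi$. The pair $\sigma$ is drawn with probability

$$
q\,e^{-\alpha(\Psi-\Psi_\sigma)},\qquad\text{where}\quad 2A^{-2S}e^{-\alpha D}\le q\le2e^{-\alpha D}. \tag{1}
$$

By Lemma 1, the move of a pair $\sigma$ leaves $\Psi_\sigma$ unchanged. Hence the most likely pair can never decrease $\Psi$.

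**Lemma 9.** Let $f:\mathcal X\to\mathbf R$ satisfy $|f|\le\log(1/\kappa)$. There is a $C$-Lipschitz function $U$ with $U(w_x)=\ell f(x)$ for all $x$, and with the following property. Let $\sigma=\{x,y\}$, $v=\phi(x)-\phi(y)$ and $w\in\mathcal K_\sigma$. For every real $t$,

$$
|U(w+tv)-U(w)-kt|\le C\xi_t,\qquad \xi_t:=\Psi(w+tv)-\Psi(w)\ge0. \tag{2}
$$

Here $k=f(x)-f(y)$ if $x,y$ are neighbors, and $k=(G(x)-G(y))/2$ otherwise.

*Proof.* Sort each row as $w_{s,(1)}\ge w_{s,(2)}\ge\cdots$. Put $D_s=w_{s,(1)}-w_{s,(2)}$, so that $D=\min_sD_s$. Let $\bar D$ be the minimum of the second smallest $D_s$ and, if $A\ge3$, of the numbers $w_{s,(1)}+w_{s,(2)}-2w_{s,(3)}$. Then $\bar D\ge D$. For distinct plans with $h(x)=h_1$ and $h(y)=h_2$, define

$$
U(w)=\frac{\bar D+D}{2}f(x)+\frac{\bar D-D}{2}f(y).
$$

This does not depend on how ties are broken. If $\bar D>D$, the set $\{x,y\}$ is unique. Its order is ambiguous only when $D=0$, and then the formula is symmetric. If $\bar D=D$, then $U=Df(x)$, and $x$ is unique unless $D=0$.

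The function $U$ is $C$-Lipschitz on each of the finitely many closed convex cones where $x$ and $y$ rank first and second. It is therefore $C$-Lipschitz everywhere. At $w_x$ we have $D=\bar D=\ell$, so $U(w_x)=\ell f(x)$.

To prove (2), let $I$ be the closed interval of those $t$ with $w+tv\in\mathcal K_\sigma$. We claim that $U(w+tv)=U(w)+kt$ on $I$.

Suppose that $x,y$ differ only at $s$. On $\mathcal K_\sigma$, their actions are the top two in row $s$, and $D_s$ is the smallest row gap. Moving along $v$ preserves the sum of these two entries, and all other entries. So $\bar D$ is constant on $I$. Also,

$$
U=\tfrac12\bar D\,(f(x)+f(y))+\tfrac12(h(x)-h(y))(f(x)-f(y)),
$$

and $h(x)-h(y)$ changes by $2t$. This proves the claim for neighbors.

If $x,y$ are not neighbors, exchange their actions at one point where they differ. This gives two other plans with the same total score. On $\mathcal K_\sigma$ this forces $h(x)=h(y)$. Hence $I=\{0\}$, and the claim is trivial.

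Finally, $\xi_t$ is convex and piecewise linear with integer slopes. It is nonnegative and vanishes exactly on $I$. So $\xi_t\ge\mathrm{dist}(t,I)$, and (2) follows from the claim and the Lipschitz bound. ∎

We measure how far the logits lie below their corner values by

$$
Q(w)=\sum_{s,a}(-\ell/A-u-w_{s,a})^+ .
$$

**Lemma 10.** If $w$ has zero row sums and $h(x)=h_1$, then $\|w-w_x\|\le C\big((\ell-D)^++Q+u\big)$.

*Proof.* Fix $s$ and put $b_a=w_{s,a}+\ell/A$. These numbers sum to $\ell$, and each is at least $-(Q+u)$. For $a\ne x_s$,

$$
D\le b_{x_s}-b_a\le\ell-2b_a+(A-2)(Q+u).
$$

This bounds $|b_a|$ for every $a\neq x_s$. The row sum then bounds $|b_{x_s}-\ell|$. ∎

### A.2 Proof of Lemma 2

Apply Lemma 9 to $f=(1-2/u)H(x_0,\cdot)+G/u$.

Suppose that $x,y$ are neighbors with $H(x_0,x)>H(x_0,y)$. Since $H(x_0,y)\ge\min\{H(x_0,x),G(y)\}$, we must have $H(x_0,y)=G(y)$. Also $H(x_0,x)\le G(x)$. So between any two neighbors, the increment of $H(x_0,\cdot)$ is a fraction in $[0,1]$ of the increment of $G$. Writing $\Delta_\sigma=G(x)-G(y)$, the slope $k$ of Lemma 9 therefore satisfies, for every pair,

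$$
|k-\Delta_\sigma/2|\le(1/2-1/u)\,|\Delta_\sigma|. \tag{3}
$$

Let $\Psi_0$ be the common value of $\Psi$ at the corners. Define

$$
\varphi=L^{-2}\sum_{\{x,y\}}\sqrt{L^2+(h(x)-h(y))^2},\qquad
\Phi=U+K_1(\Psi-\Psi_0)+\varepsilon e^{-\mu g}+\varphi,
$$

$$
V_0=e^{-\Phi},\qquad V=V_0\,e^{K_2Q},\qquad \varepsilon=\tfrac14e^{-\mu/2}.
$$Take $K_1$ to exceed the constant in (2) by at least one. We then choose $\mu$, a tolerance $\delta$, $K_2$ and $\alpha_0$, in that order. All depend only on $S,A,\kappa$.

Write $P_\sigma V_0(w)$ for the expectation of $V_0$ after the move, given that the pair $\sigma$ is drawn.

**Step 1: a most likely pair.** We show that if $w\in\mathcal K_\sigma$ and $D\le2L$, then

$$
P_\sigma V_0(w)\le\big(1-c_0L^{-3}-c_0e^{-\mu g}\big)V_0(w) \tag{4}
$$

for some $c_0=c_0(S,A,\kappa)>0$.

Order the pair so that $h(x)\ge h(y)$. Put $g_t=g(w+tv)$ and

$$
Y_t=\exp\big(-kt-\varphi(w+tv)+\varphi(w)\big).
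$$

By (2) and the choice of $K_1$,

$$
V_0(w+tv)/V_0(w)\le Y_t\exp\big(-\xi_t-\varepsilon e^{-\mu g_t}+\varepsilon e^{-\mu g}\big). \tag{5}
$$

We first bound $\mathbf EY_t$. Write $\varphi(w\pm v)-\varphi(w)=\pm b+b'$. Since $\varphi$ is $CL^{-2}$-Lipschitz, $|b|\le CL^{-2}$. All its summands are convex. The summand for $\sigma$ has second derivative at least $cL^{-3}$ along $v$ while $|h(x)-h(y)|\le3L$. Hence $b'\ge cL^{-3}$. By Lemma 1,

$$
\mathbf EY_t=1+2\sqrt{p_+p_-}\,\Big[e^{-b'}\cosh(\Delta_\sigma/2-k-b)-\cosh(\Delta_\sigma/2)\Big].
$$

If $|\Delta_\sigma|\ge u|b|$, then (3) gives $|\Delta_\sigma/2-k-b|\le|\Delta_\sigma|/2$. Otherwise (3) bounds this quantity by $u|b|\le CL^{-7/4}$. In both cases the first hyperbolic cosine is at most $1+CL^{-7/2}$ times the second. Therefore

$$
\mathbf EY_t\le1-cL^{-3}. \tag{6}
$$

We next show that the outcome $t=1$ gives a further decrease. There is a plan $z\notin\sigma$ with $h(z)=h_3$ and $v^T(\phi(x)+\phi(z))\ge1$. Indeed,

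$$
v^T(\phi(x)+\phi(z))=\sum_{s:\,x_s\ne y_s}\big(1+\mathbf 1\{z_s=x_s\}-\mathbf 1\{z_s=y_s\}\big).
$$

This vanishes only if $z$ agrees with $y$ wherever $x$ and $y$ differ. In that case, replace those actions of $z$ by the actions of $x$. The new plan is still outside $\sigma$, its score is no smaller, and it makes the sum positive.

After adding $v$, the pair $\sigma$ has value $\Psi(w)$, and the pair $\{x,z\}$ has value at least $\Psi(w)-g+1$. Hence

$$
\xi_1\ge1-g,\qquad g_1\le\xi_1+(g-1)^+ .
$$

If $\xi_1<1/4$, these inequalities give $g>3/4$ and $g_1\le g-1/2$. So in all cases

$$
\xi_1+\varepsilon e^{-\mu g_1}\ge\tfrac14e^{-\mu g}.
$$

Since $p_+Y_1\ge c$, inequalities (5) and (6) yield

$$
P_\sigma V_0/V_0\le\exp(\varepsilon e^{-\mu g})\big(1-cL^{-3}-ce^{-\mu g}\big),
$$

with $c$ independent of $\mu$. Choosing $\mu$ so that $\varepsilon\le c/2$ proves (4).

The function $\Phi$ is now fixed. It is $C_1$-Lipschitz for some $C_1=C_1(S,A,\kappa)$.

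**Step 2: nearly most likely pairs.** Call $\sigma$ *near* if $\Psi-\Psi_\sigma\le\delta$, and *far* otherwise. We show that, for a small enough $\delta\le1$, every near pair satisfies $P_\sigma V_0\le V_0$ when $D\le L$.

By Step 1 we may assume $w\notin\mathcal K_\sigma$, and then $g\le\delta$. We use Hoffman's bound (Hoffman 1952): the distance to the solution set of a feasible finite system of linear inequalities is at most a constant, depending only on the coefficient matrix, times the largest violation.

It gives $w^\circ\in\mathcal K_\sigma$ with $\|w-w^\circ\|\le C\delta$. Then $g(w^\circ)\le C\delta$ and $D(w^\circ)\le2L$. Since $\log(P_\sigma V_0/V_0)$ is $2C_1$-Lipschitz, applying (4) at $w^\circ$ gives

$$
P_\sigma V_0(w)/V_0(w)\le e^{C\delta}\big(1-c_0e^{-C\mu\delta}\big).
$$

This is at most one for small $\delta$.

Now fix $K_2=4SAC_1+C_1C_2+4$, where $C_2$ is the constant in Lemma 10.

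**Step 3: all pairs.** Let $w'$ be the parameter after the move, before the barrier term is added. We show that

$$
\mathbf EV(w')\le\big(1-c_0qL^{-3}+o(\lambda)\big)V(w). \tag{7}
$$

Any move changes $V$ by a factor of at most $C$. If $D>L$, then $q=o(\lambda)$ by (1), and (7) follows. So assume $D\le L$.

A far pair has $\Psi-\Psi_\sigma\ge\max\{g,\delta\}$. For $\alpha\ge\mu$, the total contribution of far pairs to $\mathbf EV(w')/V(w)-1$ is therefore at most

$$
Cqe^{-\alpha\max\{g,\delta\}}\le Cqe^{-(\alpha-\mu)\delta}e^{-\mu g}.
$$

For $\alpha_0$ large, this is at most $c_0qe^{-\mu g}$.

Next suppose that a near pair $\{x,y\}$ can increase $Q$. Then at some $s$ with $x_s\ne y_s$, one of its two actions has logit below $-\ell/A-u+1$. Replacing these two actions by the top two in row $s$ raises $\Psi_\sigma$ by at most $\delta\le1$. Hence $w_{s,(2)}\le-\ell/A-u+2$. Since the row sums to zero,

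$$
D_s\ge-Aw_{s,(2)}\ge\ell+A(u-2).
$$

The two draws then differ at $s$ with probability $o(\lambda)$.

So, at a total cost of $o(\lambda)$, we may replace $V$ by $V_0$ for the near pairs. By Step 1, a most likely pair then contributes at most $-c_0q(L^{-3}+e^{-\mu g})$. By Step 2, the other near pairs contribute at most zero. Adding the contributions proves (7).

**Step 4: the barrier term.** This term has norm at most $2SA\lambda_n$, so it changes $\Phi$ by at most $2SAC_1\lambda_n$.

A coordinate with $w_{s,a}\le-\ell/A$ has $\pi(a|s)\le e^{-L/A}$, because its row has a nonnegative entry. The barrier raises this coordinate by at least $\lambda_n/2$. The other coordinates do not contribute to $Q$ during this step. Thus the barrier never increases $Q$. We distinguish three cases.

- If $\min_{s,a}w_{s,a}<-\ell/A-2u$, the barrier lowers $Q$ by at least $\lambda_n/2$. By the choice of $K_2$, it multiplies $V$ by at most $e^{-2\lambda}$.
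- If this fails but $w\notin\mathcal C$, then $D<\ell-u$, so $q\ge c\lambda e^{\alpha u}$. The barrier multiplies $V$ by at most $1+O(\lambda)$, which is absorbed by the term $c_0qL^{-3}$ in (7).
- If $w\in\mathcal C$, the same factor $1+O(\lambda)$ is allowed in (a).

Together with (7), this proves (a).

**Step 5: the size of $V$.** At a corner, $\Phi(w_y)=\ell f(y)+O(1)$ and $Q(w_y)=0$. Also $\ell f(y)=\ell H(x_0,y)+o(L)$. The Lipschitz bounds now give (b) and the upper bound in (c).

Let $h(x)=h_1$. By Lemma 10 and $K_2\ge C_1C_2$,

$$
\log V(w)\ge-\ell f(x)-C_1C_2(\ell-D)^+-O(u). \tag{8}
$$

This gives the lower bound in (c).

For (d), enlarge $\alpha_0$ so that $\alpha_0\ge C_1C_2+2\log(1/\kappa)$. If $z=x$, combine (8) with $\lambda+q\ge c\lambda e^{\alpha(\ell-D)^+}$. If $z\ne x$, then $\pi(z)\le Cq$, and (8) gives

$$
e^{\ell f(z)}V(w)\ge e^{-\alpha\ell-O(u)}=\lambda e^{-O(u)}.
$$

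Both cases yield (d). ∎

## B Proofs for convergence analysis

### B.1 Proof of Lemma 3

**Upper bounds.** Use Lemma 2 with $x_0=x$. Count time from the start of the block, and let $\tau$ be its length.

Since $\lambda J\to0$, Lemma 2(a) gives $\mathbf EV(w^j)\le2V(w^0)$ for $j\le J$. At the times $J\le j<\tau$, the process is outside $\mathcal C$. Hence

$$
\mathbf E\big[V(w^{J+j});\ \tau>J+j\big]\le2(1-\lambda)^jV(w^0).
$$

With Lemma 2(c), this proves (a).

Now sum the drift inequality up to $\tau$. Only the first $J$ steps can be in $\mathcal C$. Optional stopping and Fatou's lemma give

$$
\mathbf EV(w^\tau)+\mathbf E\sum_{j<\tau}\big(\lambda+q(w^j)L^{-4}\big)V(w^j)\le2V(w^0)=e^{-\ell G(x)+o(L)} .
$$

Applying Lemma 2(b) to the first term proves (b). Applying Lemma 2(d) to the second proves (d). The claims about $\tau_0$ and $X_0$ follow in the same way, without the initial $J$ steps.

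**Lower bound.** Let $y$ be a neighbor of $x$. We construct an event on which the next label is $y$. It lasts $o(1/\lambda)$ steps, so the total displacement caused by the barrier is $o(1)$.

We first record the cost of forcing moves near a corner $w_z$. Within distance $O(u)$ of $w_z$, a nonzero move has probability at most $\lambda e^{O(u)}$ per step. Each move $\pm(\phi(z)-\phi(z'))$, with $z'$ a neighbor of $z$, has probability at least $\lambda e^{-O(u)}$ per step.

Hence, with probability at least $e^{-O(u^2)}$, the next nonzero move is a prescribed one of these and occurs within $J/L$ steps. Any prescribed sequence of $O(u)$ such moves can therefore be completed in fewer than $J$ steps, with probability at least $e^{-O(u^3)}=e^{-o(L)}$.

*Departure.* Force $O(u)$ moves to bring the parameter within $O(1)$ of $w_x$. Then force $\lceil u\rceil$ moves equal to $\phi(y)-\phi(x)$. The block has not yet ended.

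*Crossing.* Consider points of the form

$$
w_x+j(\phi(y)-\phi(x))+O(1),\qquad u\le j\le\ell-u .
$$

At these points $\{x,y\}$ is the most likely pair, $D\le\ell-2u+O(1)$, and $g\ge u-O(1)$. In particular, they lie outside $\mathcal C$. By (1), we have $q\ge\lambda e^{3u}$, and all other pairs together have probability at most $qe^{-u}$.

So, for each sign, the probability that the next nonzero move is $\pm(\phi(x)-\phi(y))$ and occurs within $\lambda^{-1}e^{-u}$ steps is at least

$$
\big(1-O(e^{-u})\big)\frac{p_\pm}{p_++p_-}.
$$

Compare $j$ with the simple random walk whose ratio of backward to forward probabilities is $e^{G(x)-G(y)}$. Every path of at most $L^4$ moves in this range has at least half the probability that it has under that walk.

By the gambler's ruin formula, the walk goes from $\lceil u\rceil$ to $\lfloor\ell-u\rfloor$ before hitting $\lceil u\rceil-1$ with probability at least $\ell^{-1}e^{-\ell\Gamma(x,y)}$. Its expected exit time is at most $\ell^2$ from every starting point. It therefore needs more than $L^4$ moves with probability at most $e^{-cL^2}$. Thus the crossing succeeds with probability at least $e^{-\ell\Gamma(x,y)-o(L)}$.

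*Arrival.* The parameter is now within $O(u)$ of $w_y$. Force $O(u)$ moves to bring it within $O(1)$ of $w_y$. With probability $1-o(1)$, there is no nonzero move in the following $J$ steps. The block then ends in $\mathcal C_y$.

Multiplying the three probabilities proves (c). ∎

### B.2 Proof of Lemma 4

Let $B$ be a nonempty proper subset of $\mathcal X$. Among neighbors $y\in B$ and $x\notin B$, choose those that maximize $\min\{G(x),G(y)\}$. Call this maximum $H_B$. Every path leaving $B$ uses such a pair of neighbors. So $H(y',x')\le H_B$ for all $y'\in B$ and $x'\notin B$.

Consider the labels $X_0,\dots,X_\nu$. By Lemma 3(c), the expected number of entries into $B$ is at least $m(x)e^{\ell H_B-o(L)}$. By Lemma 3(b), the expected number of exits is at most $e^{\ell H_B+o(L)}\max_Bm$. On every path, entries exceed exits by at most $\mathbf 1\{X_0\notin B\}$. Therefore

$$
m(x)\le e^{o(L)}\Big(\max_Bm+\mathbf P(X_0\notin B)\,e^{-\ell H_B}\Big).
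$$

Start with $B=B_0$, add $x$ to $B$, and repeat until $z\in B$. As long as $z\notin B$, we have $H_B\ge\max_{y\in B_0}H(y,z)$. There are at most $A^S$ rounds, so the factors multiply to $e^{o(L)}$. ∎

### B.3 Proof of Theorem 5

**The start of the phase.** A move lowers $\theta_{s,a}$ with probability at most $2\pi(a|s)$. The barrier lowers it by at most $\alpha\lambda_nA\pi(a|s)$. Also $\pi(a|s)\le e^{\theta_{s,a}}$, since rows sum to zero. Hence

$$
\mathbf E\big[e^{-\theta^{n+1}_{s,a}}\mid\theta^n\big]\le e^{-\theta^n_{s,a}}\big(1+O(\pi_n(a|s))\big)\le e^{-\theta^n_{s,a}}+O(1).
$$

Jensen's inequality and the zero row sums give $\mathbf E\|\theta^T\|=O(\log T)$. Start the clock at time $T$. By Lemma 3, $\mathbf E\tau_0=O(L/\lambda)$.

**Upper bound.** Let $\nu$ be the number of blocks that start in $[T,2T)$. Then $\nu\le T/J+1=T\lambda e^{o(L)}$. Lemma 4 with $B_0=\mathcal X^\star$ gives

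$$
N_x\le e^{o(L)}\big(T\lambda e^{-\ell(G^\star-G(x))}+e^{\ell d^\star}\big).
$$

By Lemma 3(d) and $\Gamma(x,z)\ge(G(x)-G(z))^+$,

$$
\begin{aligned}
\mathbf E\sum_{T\le n<2T}\pi_n(z)
&\le\mathbf E\tau_0+\lambda^{-1}\sum_xN_xe^{-\ell\Gamma(x,z)+o(L)}\\
&\le e^{o(L)}\big(Te^{-\ell(G^\star-G(z))}+\lambda^{-1}e^{\ell d^\star}\big).
\end{aligned}
$$

This is the stated bound. Both $d^\star$ and $G^\star-\min G$ are at most $2\log(1/\kappa)\le\alpha/4$. So the first term dominates when $p\le1/2$.

**Lower bound.** Suppose that $p\le 1/2$. Now let $\nu$ count the blocks that start in $[T,3T/2)$. These blocks and the initial segment cover that interval, and each block has conditional expected length $O(L/\lambda)$. So $\mathbf E\nu\ge T\lambda e^{-o(L)}$, and some plan $x$ satisfies

$$
m(x)\ge T\lambda e^{-\ell G^\star-o(L)} .
$$

Lemma 4 with $B_0=\{z\}$ gives $m(x)\le e^{o(L)}\big(m(z)+e^{-\ell\min G}\big)$. The second term is negligible, because $T\lambda\ge e^{L-O(1)}$ and $\ell(G^\star-\min G)\le L/4$. Therefore

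$$
N_z\ge T\lambda e^{-\ell(G^\star-G(z))-o(L)} .
$$

With probability $1-o(1)$, a block labeled $z$ has no nonzero move in its first $J$ steps. In that case $\pi_n(z)\ge1/2$ throughout those steps, all of which lie in the phase. The expected sum is thus at least $JN_z/4$, as required. ∎

### B.4 Proof of Theorem 6

**Parts (i) and (ii).** We have

$$
\mathbf{regret}(N)=\sum_z\big(F^\star-F(z)\big)\sum_{n\le N}\pi_n(z).
$$

Summing Theorem 5 over $T=2^l$ gives the upper bounds in expectation. Its lower bound with $T=\lfloor N/2\rfloor$ completes (ii).

For each $\epsilon>0$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\mathbf{regret}(2^l)\le2^{l(\varrho+\epsilon)}$ for all large $l$. Regret is nondecreasing, so the almost sure bound follows.

**Part (iii).** Here $d^\star>0$, because $p<1$. Choose $\bar x$ with $d(\bar x)=d^\star$, and put $\bar H=G(\bar x)-d^\star$. Let $\mathcal W$ be the connected component of $\{G>\bar H\}$ that contains $\bar x$.

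This set contains no optimal plan. Moreover $H(x,y)\le\bar H$ for $x\in\mathcal W$ and $y\notin\mathcal W$. By maximality of $d^\star$, it follows that $G\le G(\bar x)$ on $\mathcal W$. Let $\mathcal W^\star$ be the subset where equality holds.

Call the phase $[T,2T)$, with $T=2^l$, *trapped* if it visits $\mathcal C_z$ for some $z\in\mathcal W^\star$. Suppose that the preceding phase is trapped, and start the clock at its first such visit. We claim that, for some fixed $\epsilon>0$ and with probability at least $1-T^{-\epsilon}$, the current phase is trapped and

$$
\sum_{T\le n<2T}\pi_n(\mathcal X^\star)\le T/4. \tag{9}
$$

Below, $\epsilon$ may decrease from line to line.

Between consecutive phases, $\ell$ changes by $O(1)$. So the clock starts within $O(u)$ of a current corner $w_z$ with $z\in\mathcal W^\star$. Since $\Gamma(z,y)>0$ for every $y\notin\mathcal W^\star$, Lemma 3 gives $X_0\in\mathcal W^\star$ except with probability $T^{-\epsilon}$. Condition on this event.

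Let $\nu$ be the first index whose block starts at or after time $2T$, or whose label is outside $\mathcal W$. Lemma 4 with $B_0=\mathcal W^\star$ gives

$$
N_x\le T\lambda e^{-\ell(G(\bar x)-G(x))+o(L)}\qquad(x\in\mathcal W).
$$

Lemma 3 now has four consequences.

- By (b), $\mathbf P(X_\nu\notin\mathcal W)\le T\lambda e^{-\ell d^\star+o(L)}\le T^{-\epsilon}$. This uses $p(1+d^\star/\alpha)>1$.
- By (a), the blocks $k<\nu$ with labels outside $\mathcal W^\star$ have expected total length at most $T^{1-\epsilon}$.
- By (d), the expected sum of $\pi_n(\mathcal X^\star)$ over the blocks $k<\nu$ is at most $Te^{-\ell d^\star+o(L)}\le T^{1-\epsilon}$.
- By the tail bounds, the initial segment and all these blocks are shorter than $T/8$, except with probability $T^{-\epsilon}$.

By Markov's inequality, the quantities in the second and third items are each at most $T/8$, except with probability $T^{-\epsilon}$. On the resulting event, (9) holds. Also, the blocks that start in $[T,2T)$ have total length at least $7T/8$, so one of them has a label in $\mathcal W^\star$. This proves the claim.

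The failure probabilities are summable over $l$. It remains to check that every sufficiently late phase is trapped with positive probability.

At every step, each move $\pm(\phi(\bar x)-\phi(y))$ with $y$ a neighbor of $\bar x$ has positive probability, as does the zero move. Measure the distance to $w_{\bar x}$ on the coordinates $a\ne\bar x_s$. If one of these is off by at least one, a suitable move reduces the distance by one. After a fixed time, the barrier increases it by at most $1/4$ per step. So some finite sequence of moves comes within $O(1)$ of $w_{\bar x}$ in $O(\log T)$ steps and stays there until time $T$.

Hence, with positive probability, (9) holds in all late phases. On that event the regret is linear. ∎

## C Mini-batch updates

### C.1 Proof of Corollary 7

Rename $\alpha/M$ as $\alpha$ and $M\lambda_n$ as $\lambda_n$. A step in $w$ is then a sum of $M$ independent moves plus the barrier term. Constants may now depend on $M$.

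For Lemma 2, condition on the list of those draws that consist of two distinct plans. An empty list produces no move. Otherwise there are four cases.

1. *The list consists of copies of one near pair.* Steps 1 and 2 apply with $t$ equal to the sum of the outcomes. Inequality (6) follows by applying its one-move version successively, and $t=1$ still has probability at least $c$. A list containing only a given most likely pair occurs with probability at least $cq$.

2. *The list contains a far pair.* This has probability at most $Cqe^{-\alpha\max\{g,\delta\}}$, as before.

3. *The list contains two different near pairs, and $D>\delta$.* Then $g\le\delta$. The probability is at most $Cq^2\le Cqe^{-\alpha\delta}$, so this case obeys the bound in case 2.

4. *The list contains only near pairs, at least two of them different, and $D\le\delta$.* We show that $V_0$ cannot increase.

In case 4, each plan in the list has score at least $h_1-2\delta$. Let $\mathcal B_s$ be the set of actions that these plans use at $s$, and put $\mathcal B=\prod_s\mathcal B_s$. For $\delta\le1/(8S)$, every pair in $\mathcal B$ has $\Psi_\sigma\ge\Psi-1/2$.

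The total move $\mathbf m$ is an integer matrix. Its row $s$ is supported on $\mathcal B_s$ and sums to zero. So the integers $\mathbf m^T(\phi(x)+\phi(y))$ average to zero over the pairs in $\mathcal B$. If they all vanish, then $\mathbf m^T\phi(x)=0$ on $\mathcal B$, because $|\mathcal B|\ge3$. This forces $\mathbf m=0$. Otherwise one of them is at least one, and $\Psi$ increases by at least $1/2$. Choosing $K_1$ large at the outset makes this outweigh the bounded change in the rest of $\Phi$.

The treatment of $Q$ and of the barrier uses only that moves are bounded, so Lemma 2 holds.

In Lemma 3(c), reveal the $M$ moves of a batch one at a time. The parameter used for sampling then differs from the running sum by $O(1)$, which does not affect the estimates. Near a corner, the rest of a batch contains no nonzero move with probability $1-o(1)$. The remaining proofs apply with bounded factors of $M$. ∎

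### C.2 Proof of Theorem 8

Put $k=1/p$, $q_s=1-\pi(\bar x_s|s)$, and

$$
Y(\theta)=\sum_s\sum_{a\ne\bar x_s}e^{-k(\theta_{s,\bar x_s}-\theta_{s,a})}.
$$

The policy gradient is

$$
\frac{\partial F}{\partial\theta_{s,a}}=\pi(a|s)\big(\mathbf E_\pi[F(x)\mid x_s=a]-F(\pi)\big).
$$

Since $\bar x$ is a strict suboptimal local maximum, there are $\gamma,\zeta\in(0,1)$ such that $Y\le\zeta$ implies

$$
F^\star-F(\pi)\ge\gamma,\qquad q_s\le\tfrac12,\qquad \frac{\partial F}{\partial\theta_{s,a}}\le-\gamma\,\pi(a|s)\quad(a\ne\bar x_s).
$$

Assume $Y\le\zeta$. Let $Z$ be the contribution of one pair, before scaling, to $\theta_{s,\bar x_s}-\theta_{s,a}$. The partial derivatives in row $s$ sum to zero, so Lemma 1 gives

$$
|Z|\le2,\qquad \mathbf EZ\ge2\gamma q_s,\qquad \mathbf EZ^2\le8q_s .
$$

Take $\epsilon_0=p\gamma/8$. For large $n$, the number $b=k\alpha_n/M_n$ is at most $\gamma/8$, and

$$
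\mathbf Ee^{-bZ}\le1-2b\gamma q_s+8b^2q_s\le e^{-b\gamma q_s}.
$$

The barrier lowers the logit gap by at most $\alpha_nA\lambda_n$. So in expectation, the corresponding term of $Y$ is multiplied by at most $\exp\big(k\alpha_n(A\lambda_n-\gamma q_s)\big)$.

This factor exceeds one only when $q_s<A\lambda_n/\gamma$. The term is then at most $(2q_s)^k$, so its expected increase is $O(\lambda_n^{k+1})=O(n^{-1-p})$.

Consequently, for some constant $C'$ and all large $n_0$, the process $Y(\theta^n)+C'n^{-p}$ is a nonnegative supermartingale from time $n_0$ until $Y$ first exceeds $\zeta$. Choose $n_0$ with $C'n_0^{-p}\le\zeta/4$. Updates are bounded, so $Y(\theta^n)\le\zeta/4$ for all $n\le n_0$ if $\pi_1(\bar x)$ is close enough to one.

By the maximal inequality, $Y$ never exceeds $\zeta$ with probability at least $1/2$. On that event, $\mathbf{regret}(N)\ge\gamma N$. ∎

## D Related work

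**Global convergence of policy gradient methods.** Agarwal et al. (2021) showed that approximate stationary points of the log-barrier objective are nearly optimal in MDPs with an exploratory initial distribution. Zhang et al. (2021) turned this into regret bounds for fixed batches. Yuan, Gower and Lazaric (2022) and Cesani, Papini and Restelli (2026) gave further sample complexity bounds with the same barrier. Without a barrier, Mei et al. (2024) and Robertson et al. (2025) proved convergence for arbitrary constant step sizes in bandits and finite-horizon MDPs. Baudry et al. (2025) and Lattimore (2026) studied how the step size affects bandit regret. None of these objectives has a strict suboptimal local maximum. In broader models, Kar et al. (2026) obtain stationarity for non-Markov environments, and Ding et al. (2022) obtain Nash equilibria for potential games.

**Annealing and equilibrium selection.** The depth $d^\star$ and the form of our threshold come from Hajek (1988). The reduction to rare transitions between metastable sets follows the method of Freidlin and Wentzell (1984). Gelfand and Mitter (1991) obtained global convergence by adding Gaussian noise to stochastic gradient steps. The closest earlier result that we know is that of Phansalkar and Thathachar (1995), who add a Langevin perturbation to REINFORCE-type automata. Log-linear learning selects optimal equilibria of common-payoff games (Blume 1993; Marden and Shamma 2012), through a rule with an explicit temperature. Algorithm 1 has no such perturbation or acceptance rule.

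**Sampling noise as temperature.** Ball, Fink and Bowler (2003) proposed using estimation error in place of thermal noise in local search. The odds-ratio identity in Lemma 1 underlies Wald's (1947) sequential comparison of two Bernoulli populations. A Gibbs law arising from successive rare fixations is familiar in population genetics (Sella and Hirsh 2005). Our contribution is to prove that the coupled, non-reversible logit dynamics of REINFORCE obey such a law, with the log-barrier setting the temperature.
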